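# When is a weighted sum of storage functions necessary for the boundedness of semi-passive networks over signed directed graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks which directed diffusive couplings, with weights of either sign, keep bounded every network of heterogeneous semi-passive systems $\dot x_i=f_i(x_i)+u_i$, $x_i\in\mathbb R^n$. The usual sufficient test is a weighted sum of storage functions on each strongly connected component. For coercive nodes and $n\ge2$, we prove that this test is also necessary on strongly connected graphs of any size. For components driven by other components, it is necessary up to $n(n+3)/2$ nodes, and this number is optimal for every $n$. Without a size restriction, the question is NP-hard on graphs with a spanning tree. For $n\geq 2$, and without coercivity, we also characterize the couplings that guarantee boundedness under all small changes of the weights.

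---

**Definition 1.** Consider $N\ge2$ systems with locally Lipschitz $f_i$,
$$\dot x_i=f_i(x_i)+u_i,\qquad u_i=-\sum_{j\ne i}a_{ij}(x_i-x_j),\qquad x_i\in\mathbb R^n,\quad a_{ij}\in\mathbb R. \tag{1}$$
We write (1) as $\dot x=F(x)-Lx$. The Laplacian $L$ may be any real matrix with $L\mathbf 1=0$, and matrices act blockwise, so $Lx$ stands for $(L\otimes I_n)x$. The graph $G$ has an edge $j\to i$ if $a_{ij}\ne0$. We order its strongly connected components so that $L$ is lower block-triangular, with diagonal blocks $A_{11},\dots,A_{mm}$.

- A node is *semi-passive*¹ if $\xi^\top f_i(\xi)<0$ for all large $|\xi|$. It is *coercive* if, moreover, $\xi^\top f_i(\xi)/|\xi|\to-\infty$ as $|\xi|\to\infty$.
- $L$ is *bounding* in dimension $n$ if, for every choice of semi-passive nodes, all solutions of (1) exist and are bounded for $t\ge0$.
- A square matrix $A$ is *explosive* in dimension $n$ if $\dot x=F(x)-Ax$ has an exponentially growing solution for some globally Lipschitz $f_i$ satisfying $\xi^\top f_i(\xi)\le-\delta|\xi|^2$ for all $\xi$, with $\delta>0$. Such nodes are coercive.
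- $A$ is *diagonally semistable* if $MA+A^\top M\succeq0$ for some diagonal $M\succ0$.

¹ *For the systems in (1), this is the notion used in [1], after [2]. Indeed, if $\dot V_i\le u_i^\top x_i-H_i(x_i)$ for all $u_i$, then $\nabla V_i(x_i)=x_i$.*

**Theorem 1.**

**(i)** *Assume that each component of $G$ either has at most $n(n+3)/2$ nodes or, provided $n\ge2$, receives no edge from another component. Then the solutions of (1) are bounded for all coercive nodes if and only if every $A_{kk}$ is diagonally semistable. Otherwise, $L$ is explosive. In particular, this holds for every strongly connected graph when $n\ge2$.*

**(ii)** *Let $n\ge2$. All Laplacians in some neighbourhood of $L$ are bounding if and only if there is a diagonal $M\succ0$ such that $ML+L^\top M$ is positive semidefinite of rank $N-1$.*

**(iii)** *The restrictions in (i) are sharp. For each $n\ge1$ there is a Laplacian that is bounding in dimension $n$ and explosive in dimension $n+1$. Its graph has a spanning tree and two components: one leader and $n(n+3)/2+1$ followers. For $n=1$ there is also such a Laplacian on a strongly connected graph with three nodes. In both cases some $A_{kk}$ is not diagonally semistable.*

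**(iv)** *For each fixed $n\ge1$, it is NP-hard to decide whether a rational Laplacian whose graph has a spanning tree is explosive, even if it is known to be either explosive or bounding.*

**Remark 1.** For non-negative weights and graphs with a spanning tree, boundedness is due to Lazri, Panteley and Loría [1], building on [3]. Ultimate bounds uniform in the coupling gain are given in [4]. The argument in [1] treats the components in cascade, with a weighted sum of storage functions on each. Theorem 1 determines when that method loses nothing once negative weights are allowed. The sufficiency of diagonal Lyapunov conditions is classical; see, e.g., [5]. For linear consensus on signed digraphs, see [6].

Converse results such as [7], [8] allow the destabilizing system to range over input-output operators of unrestricted order. Here the nodes are autonomous and have a prescribed dimension, and item (iii) shows that this changes the answer.

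Two results are close to (iii). Troeng [9] uses semidefinite rank reduction to show that the structured singular value of a real matrix equals its scaling bound for five full complex blocks, but not always for six. These are our numbers for $n=2$. However, a counterexample there excludes only constant linear perturbations, while (iii) must exclude all nonlinear semi-passive nodes. Ofir and Margaliot [10, Section III-C] give a $3\times3$ matrix that is contractive in an orthant-monotonic norm but in no absolute norm, which already exhibits the gap for scalar nodes.

To our knowledge, the following are new: necessity for diffusive couplings of arbitrary size, the threshold for every $n\ge2$, and items (ii) and (iv).

**Remark 2.** Coercivity cannot be dropped from (i). Let $n=1$, $a_{21}=a_{31}=1$ and $a_{32}=-1$, with all other weights zero. The blocks are $0,1,0$. With $f_1=4-x_1$, $f_2=-x_2$ and $f_3=-\tanh x_3$, there is a solution with $x_1\equiv4$, $x_2\equiv2$ and $\dot x_3\ge1$. For general semi-passive nodes, (ii) describes the interior of the set of bounding Laplacians. We do not classify its boundary points.

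*Proof of Theorem 1:* We use throughout that solutions are bounded if a radially unbounded function is non-increasing outside a ball.

*Item (i).* Suppose that $MA_{kk}+A_{kk}^\top M\succeq0$, with $M=\operatorname{diag}[\mu_i]\succ0$, and that the preceding components have bounded trajectories. On the $k$th component, $V:=\frac12\sum\mu_i|x_i|^2$ satisfies
$$\dot V\le\sum_i\mu_i\big[x_i^\top f_i(x_i)+C|x_i|\big]$$
for some constant $C$. By coercivity, each summand is bounded above and tends to $-\infty$ as $|x_i|\to\infty$. Hence $\dot V<0$ outside a ball. Induction on $k$ proves sufficiency, for all graphs and all $n$.

Necessity rests on the following statement. All lemmas are proved after the theorem.

**Lemma 1.** *Let $A\in\mathbb R^{r\times r}$ be non-explosive in dimension $n$. Assume that either (a) $A\mathbf 1=0$ and $n\ge2$, or (b) $r\le n(n+3)/2$. Then*
$$Q:=MA+A^\top M\succeq0\quad\text{for some } M=\operatorname{diag}[\mu_i],\ \ \mu\ge0,\ \ \mu\ne0. \tag{2}$$

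**Fact 1.** *Let (2) hold. If the graph of $A$ is strongly connected, then $\mu>0$. If $A\mathbf 1=0$, then $Q\mathbf 1=A^\top\mu=0$.*

Indeed, if $\mu_j=0$ then $Q_{jj}=0$, so $0=Q_{ij}=\mu_iA_{ij}$ for all $i$. Thus the zeros of $\mu$ propagate along edges. The second claim follows from $\mathbf 1^\top Q\mathbf 1=0$.

The block of a component with no incoming edge has zero row sums. Therefore, under the assumption in (i), a block $A_{kk}$ that is not diagonally semistable is explosive. Give every node outside that component the dynamics $f_i(\xi)=-\xi$, and start the preceding components at zero, where they remain. This shows that $L$ is explosive.

*Item (ii).* Let $Q:=ML+L^\top M\succeq0$ have rank $N-1$. Its kernel is spanned by $\mathbf 1$, and $V:=\frac12\sum\mu_i|x_i|^2$ satisfies
$$\dot V=-\tfrac12x^\top Qx+\sum_i\mu_ix_i^\top f_i(x_i). \tag{3}$$
Choose $\rho$ such that $\xi^\top f_i(\xi)<0$ for all $|\xi|\ge\rho$ and all $i$. If every $|x_i|\ge\rho$, then $\dot V<0$. On the set where some $|x_i|<\rho$, we have $x^\top Qx\to\infty$ as $|x|\to\infty$, while the sum in (3) is bounded above. So $L$ is bounding.

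Since $\ker L\subset\ker Q$, the matrix $L$ has rank $N-1$. Every nearby Laplacian $L'$ thus has a left null vector $\mu'>0$ close to $\mu$. The corresponding matrix $Q'$ annihilates $\mathbf 1$, and its other eigenvalues remain positive. Hence $L'$ is bounding too.

Conversely, suppose that all Laplacians near $L$ are bounding. By Lemma 1(a) and Fact 1, each satisfies (2) with one of its left null vectors. Let $\mu$ be such a vector for $L$, with $\mu^\top\mathbf 1=1$, and set
$$L_\varepsilon:=L-\varepsilon(I-\mathbf 1\mu^\top).$$
This Laplacian acts as $L-\varepsilon I$ on the invariant subspace $\mu^\perp$. For small $\varepsilon>0$ it therefore has rank $N-1$, and $\mu$ spans its left kernel. Applying (2) to $L_\varepsilon$ gives
$$ML+L^\top M\succeq2\varepsilon(M-\mu\mu^\top). \tag{4}$$
For any $\nu$ near $\mu$ with $\nu^\top\mathbf 1=1$, the Laplacian $(I-\mathbf 1\nu^\top)L_\varepsilon$ is close to $L_\varepsilon$, and $\nu$ spans its left kernel. Hence all such $\nu$ are non-negative, which forces $\mu>0$. By the Cauchy–Schwarz inequality, $M-\mu\mu^\top$ is then positive semidefinite with kernel spanned by $\mathbf 1$. The rank condition follows from (4).

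*Items (iii) and (iv).* We need one criterion for growth and one for boundedness. The latter uses a quadratic form in the storage functions instead of a weighted sum. Let $p:=[\,|x_1|^2\ \cdots\ |x_r|^2\,]^\top$.

**Lemma 2.** *Let $A\in\mathbb R^{r\times r}$. If some nonzero $z\in(\mathbb R^n)^r$ satisfies $z_i^\top(Az)_i<0$ whenever $z_i\ne0$, then $A$ is explosive in dimension $n$, with linear nodes.*

**Lemma 3.** *Let $P,S,\Pi\in\mathbb R^{r\times r}$ be, respectively, an orthogonal projection, a skew-symmetric matrix and a symmetric matrix, with spectral norms at most one. Assume that, for some $c\in(0,1]$,*
$$\Phi(x):=\sum_i(\Pi p)_i\,x_i^\top(Sx)_i\le-c|x|^4\quad\text{for all }x\in(\mathbb R^n)^r\text{ with }Px=0. \tag{5}$$
*Then, for $0<\varepsilon\le c^2/200$, the Laplacian*
$$L=\begin{bmatrix}0&0\\-A\mathbf 1&A\end{bmatrix},\qquad A:=P-S-\varepsilon I, \tag{6}$$
*is bounding in dimension $n$.*

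If $A$ is invertible, the graph of (6) has a spanning tree rooted at the leader. Otherwise, the nodes not reachable from the leader would give a diagonal block with zero row sums in a block-triangular form of $A$.

Also, by Lemma 2, the Laplacian (6) is explosive in any dimension in which there exists $z$ with
$$z\ne0,\qquad Pz=0,\qquad z_i^\top(Sz)_i=0\quad\text{for all }i, \tag{7}$$
because then $z_i^\top(Az)_i=-\varepsilon|z_i|^2$.

**Lemma 4.** *For each $n\geq1$ and $r=(n+1)(n+2)/2$, there are $P,S,\Pi,c$ that satisfy the assumptions of Lemma 3 in dimension $n$, and for which (7) has a solution in dimension $n+1$.*

Take these matrices and a small $\varepsilon>0$ for which $A$ is invertible. Then (6) is bounding in dimension $n$ and explosive in dimension $n+1$, and $r=n(n+3)/2+1$. By the sufficiency part of (i), some diagonal block is not diagonally semistable. If the followers formed more than one component, (i) would make $L$ explosive in dimension $n$, a contradiction. The following example completes (iii).

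**Lemma 5.** *For all small $\varepsilon>0$, the Laplacian*
$$L=\begin{bmatrix}1-\varepsilon&\varepsilon&-1\\2+\varepsilon&1-\varepsilon&-3\\-3&-1&4\end{bmatrix}$$
*is bounding in dimension one and is not diagonally semistable. By (i), it is explosive in dimension two.*

For (iv) we use the NP-complete problem PARTITION [11]: given positive integers $\alpha_1,\dots,\alpha_k$, decide whether $\sum s_i\alpha_i=0$ for some signs $s_i=\pm1$. Reductions from this problem are familiar in robust stability; cf. [12].

**Lemma 6.** *Fix $n$. From an instance of PARTITION one can compute, in polynomial time, rational $P,S,\Pi,c$ of the type in Lemma 3 such that, in dimension $n$, (7) has a solution if the instance is solvable and (5) holds if it is not.*

Among the numbers $\varepsilon=c^2/(200j)$, $1\le j\le r+1$, choose one for which $A$ is invertible. Then the graph of (6) has a spanning tree, and $L$ is explosive for solvable instances and bounding for the others. This proves (iv). ∎

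*Proof of Lemma 1:* Suppose that (2) fails. We show that $A$ is explosive. As in Barker, Berman and Plemmons [13], there exists $X\succeq0$ such that
$$(AX)_{ii}<0\quad\text{for all }i. \tag{8}$$
Otherwise, we could separate the convex cone of vectors $[(AX)_{ii}]_{i\le r}$, $X\succeq0$, from the open negative orthant. That would give a nonzero $\mu\ge0$ with $\operatorname{tr}(MAX)\ge0$ for all $X\succeq0$, which is (2).

*Case (a).* It suffices to treat $n=2$, since any further coordinates may be given the dynamics $-\xi$ and started at zero. Identify $\mathbb R^2$ with $\mathbb C$. The rank of $X$ may be large, but we can encode $X$ in small oscillations of the phases around a synchronous rotation.

Scale $X$ so that $(AX)_{ii}\le-3$ for all $i$, write $X=\sum_{k=1}^rb_kb_k^\top$, and set
$$\theta(s):=\sqrt2\sum_{k=1}^rb_k\cos ks,\qquad h_i(s):=-\tfrac12\sum_jA_{ij}\big(\theta_j(s)-\theta_i(s)\big)^2 .$$
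The mean of $\theta\theta^\top$ over a period is $X$. Since $A\mathbf 1=0$, the mean of $h_i$ is
$$\bar h_i=(AX)_{ii}-(A\gamma)_i,\qquad\gamma_j:=X_{jj}/2.$$
The function $H(s):=\int_0^s(h-\bar h)$ is $2\pi$-periodic. Fix a positive integer $K\ge\max_{i,s}|(AH(s))_i|$, and define $\sigma(t):=t\mathbf 1+\gamma-H(Kt)/K$. Then
$$\dot\sigma_i+(A\sigma)_i+h_i(Kt)=1+(AX)_{ii}-\tfrac1K(AH(Kt))_i\le-1. \tag{9}$$
Now let
$$\varphi_i(t):=t+\varepsilon\theta_i(Kt),\qquad z_i(t):=e^{\varepsilon^2\sigma_i(t)+\mathrm i\varphi_i(t)},\qquad g_i(t):=\frac{\dot z_i+(Az)_i}{z_i}.$$
Each $g_i$ is smooth and $2\pi$-periodic. Using $A\mathbf 1=0$ again, we obtain, uniformly in $t$,
$$\begin{aligned}\operatorname{Re}g_i&=\varepsilon^2\dot\sigma_i+\sum_jA_{ij}e^{\varepsilon^2(\sigma_j-\sigma_i)}\cos(\varphi_j-\varphi_i)\\&=\varepsilon^2\big[\dot\sigma_i+(A\sigma)_i+h_i(Kt)\big]+O(\varepsilon^4).\end{aligned}$$
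By (9), we may fix $\varepsilon>0$ so small that $\operatorname{Re}g_i\le-\varepsilon^2/2$ and $\dot\varphi_i>0$ everywhere. Then $\varphi_i$ is a diffeomorphism of $\mathbb R$ with $\varphi_i(t+2\pi)=\varphi_i(t)+2\pi$. Consequently,
$$f_i(\xi):=g_i\big(\varphi_i^{-1}(\arg\xi)\big)\,\xi,\qquad f_i(0):=0,$$
is a well-defined autonomous vector field. It is positively homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. It also satisfies $\xi^\top f_i(\xi)\le-\varepsilon^2|\xi|^2/2$. By construction, $\dot z_i=f_i(z_i)-(Az)_i$ and $|z_i(t)|=e^{\varepsilon^2t+O(1)}$.

*Case (b).* If $r$ linear equations have a real positive semidefinite solution, they have one whose rank $k$ satisfies $k(k+1)/2\le r$ [14], [15]. Apply this to the equations that fix the $r$ values $(AX)_{ii}$. Since $r<(n+1)(n+2)/2$, we may take $X$ in (8) of rank at most $n$. Write $X_{ij}=z_i^\top z_j$ with $z_i\in\mathbb R^n$. Then $z_i^\top(Az)_i=(AX)_{ii}<0$, and Lemma 2 applies. ∎

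*Proof of Lemma 2:* If $z_i=0$ and $(Az)_i\ne0$ for some $i$, replace $z_i$ by $-s(Az)_i$ with $s>0$ small. This creates the strict inequality at $i$ and preserves the existing ones. After at most $r$ such steps, each $i$ satisfies either $z_i^\top(Az)_i<0$ or $z_i=(Az)_i=0$.

Choose $\lambda>0$ so small that $y_i:=\lambda z_i+(Az)_i$ satisfies $z_i^\top y_i<0$ for all indices of the first kind. For those indices, set
$$F_i:=|z_i|^{-2}\big[(z_i^\top y_i)I+y_iz_i^\top-z_iy_i^\top\big],$$
and for the others set $F_i:=-I$. Then $F_i+F_i^\top\prec0$ and $F_iz_i=y_i$ for all $i$. Hence $e^{\lambda t}z$ is a solution for the nodes $f_i(\xi)=F_i\xi$. ∎

*Proof of Lemma 3:* We use the standard device of adding a small correction to a non-strict Lyapunov function. Let $\eta:=c/25$ and
$$W:=\tfrac14\big(|x|^4+\eta\,p^\top\Pi p\big),\qquad w_i:=|x|^2+\eta(\Pi p)_i .$$
Since $|p|\le|x|^2$, the function $W$ is radially unbounded and $0\le w_i\le2|x|^2$. Also, $\dot W=\sum w_ix_i^\top\dot x_i$.

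The leader is semi-passive and has no input, so its state is bounded. The followers thus obey
$$\dot x=F(x)+(S-P+\varepsilon I)x+v(t),$$
with $v$ bounded.

Let $|x|=1$ and $e:=Px$. The function $\Phi$ is the restriction to the diagonal of the four-linear form $\sum_{i,j}\Pi_{ij}(x_j^\top x_j')\big(y_i^\top(Sy')_i\big)$, whose norm is at most one. By (5),
$$\Phi(x)\le\Phi(x-e)+4|e|\le-c(1-|e|^2)^2+4|e|\le-c+6|e|.$$
Since $x^\top Sx=0$ and $x^\top Px=|e|^2$, it follows that
$$\begin{aligned}\sum_iw_ix_i^\top\big((S-P+\varepsilon I)x\big)_i&\le-|e|^2+7\eta|e|-\eta c+2\varepsilon\\&\le\tfrac{49}4\eta^2-\eta c+2\varepsilon\le-c^2/100.\end{aligned}$$
The left-hand side is homogeneous of degree four, and each $x_i^\top f_i(x_i)$ is bounded above. Therefore, for all $x$,
$$\dot W\le-\tfrac{c^2}{100}|x|^4+C\big(|x|^2+|x|^3\big),$$
which is negative outside a ball. ∎

*Proof of Lemma 4:* Let $d:=n+1$. We index the $r$ nodes by the unordered pairs $ij$ in $\{0,\dots,d\}$, that is, by the edges of a $d$-simplex. For points $y_0,\dots,y_d$ in a Euclidean space, let $q_{ij}(y):=|y_i-y_j|^2$. The idea is that (7) will force these points to be affinely independent, which is impossible in $\mathbb R^n$.

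Let $\mathcal T$ be the linear space of $r\times r$ matrices $T$ such that $\mathbf 1^\top T=0$ and each form $(Tq)_{ij}$ is a linear combination of $q_{ij}$ and the differences $q_{ik}-q_{jk}$, $k\notin\{i,j\}$. Order the pairs by decreasing larger element, so that $01$ is last.

*Step 1: some $T_0\in\mathcal T$ has kernel spanned by $\mathbf 1$.* Consider tuples of linear forms $\ell_{ij}\in\operatorname{span}_k\{q_{ik}-q_{jk}\}$. All these forms vanish at $\mathbf 1$. For $i<j$ and $j\ge2$, one admissible choice is
$$\ell_{ij}=q_{i'j}-q_{ii'},\qquad i':=(i+1)\bmod j.$$
If these $r-1$ forms vanish at $q$, induction on $j$ shows that every entry of $q$ equals $q_{01}$. Hence they are independent.

By relabelling the vertices, any other pair may be the one omitted. Each of these $r$ independence conditions is the non-vanishing of a nonzero polynomial in the coefficients. So there is a tuple in which any $r-1$ forms are independent. Its $r$ forms satisfy a relation $\sum\beta_{ij}\ell_{ij}=0$, necessarily with all $\beta_{ij}\ne0$. We take the forms $\beta_{ij}\ell_{ij}$ as the rows of $T_0$.

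*Step 2: nonzero leading minors.* Construct $T_1\in\mathcal T$ from the zero matrix as follows. For each $1\le i<j\le d$, add $q_{ij}$ to row $ij$, add $-q_{0j}$ to row $0j$, and add $q_{0j}-q_{ij}$ to row $0i$. Then $T_1$ is lower triangular. Its diagonal entries are $1$ at $ij$, for $1\le i<j$, and $1-j$ at $0j$. Only the last one vanishes.

The leading principal minors of $T:=T_0+sT_1$ of orders $1,\dots,r-1$ are thus nonzero polynomials in $s$. For small $s>0$ they are all nonzero, and $\ker T$ is spanned by a vector $q^*$ close to $\mathbf 1$. With the convention $q^*_{ii}=0$, the matrix $\frac12[q^*_{0i}+q^*_{0j}-q^*_{ij}]_{i,j=1}^d$ is close to $\frac12(I+\mathbf 1\mathbf 1^\top)\succ0$. Hence $q^*=q(y^*)$ for some points $y^*_i\in\mathbb R^{d}$, and no positive multiple of $q^*$ is realized in $\mathbb R^{d-1}$.

*Step 3: scaling.* We choose a diagonal $D\succ0$ one entry at a time, in the manner of Fisher and Fuller [16]. Suppose that the leading block of $TD$ of order $k-1$ has no eigenvalue on the imaginary axis. If the $k$th entry of $D$ is small, the block of order $k$ has $k-1$ eigenvalues close to the previous ones, and one simple eigenvalue close to zero. The latter is real, since non-real eigenvalues come in conjugate pairs. By Step 2 it is nonzero for $k<r$, and it is zero for $k=r$.

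Thus $\mathbb R^r$ is the direct sum of the kernel, the stable subspace and the unstable subspace of $B:=TD$. Solving a Lyapunov equation on each of the last two gives a symmetric, possibly indefinite, matrix $\Pi$ such that
$$p^\top\Pi Bp<0\quad\text{for all }p\notin\ker B. \tag{10}$$

*Step 4: the matrices $P$ and $S$.* Fix $y_0=0$. Define $U\in\mathbb R^{r\times d}$ by $(Uy)_{ij}:=D_{ij}^{-1/2}(y_i-y_j)$ for $i<j$, where $D_{ij}$ is the diagonal entry indexed by $ij$. This matrix has full column rank. We have
$$q_{ij}=(y_i-y_j)^\top(y_i-y_j),\qquad q_{ik}-q_{jk}=(y_i-y_j)^\top(y_i+y_j-2y_k).$$
Since $T\in\mathcal T$, there is therefore $R\in\mathbb R^{r\times d}$ such that, in every dimension,
$$(Uy)_{ij}^\top(Ry)_{ij}=(Tq(y))_{ij}. \tag{11}$$
Summing (11) over all pairs and using $\mathbf 1^\top T=0$ shows that $U^\top R$ is skew-symmetric. Set
$$U^+:=(U^\top U)^{-1}U^\top,\qquad P:=I-UU^+,\qquad S:=RU^+-(RU^+)^\top P.$$
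Then $SU=R$. Moreover, $S$ is skew-symmetric, because it is the sum of $(U^+)^\top U^\top RU^+$ and $PRU^+-(PRU^+)^\top$.

If $Px=0$, then $x=Uy$ and $Dp=q(y)$, so (11) gives $\Phi(x)=p^\top\Pi Bp$. In dimension $n$, a nonzero $q(y)$ is not a multiple of $q^*$. By (10), $\Phi(x)<0$ for all such $x\ne0$. After rescaling $S$ and $\Pi$, compactness gives (5). In dimension $n+1$, the vector $z:=Uy^*$ satisfies (7), by (11). ∎

*Proof of Lemma 5:* Let $h:=[1\ \ {-1}\ \ 0]^\top$ and $g:=[1\ \ 1\ \ {-2}]^\top$. Then $Lh=g-2\varepsilon h$ and $Lg=6g-3h$. For small $\varepsilon$, the rank of $L$ is two and $\mathbf 1$ spans its left kernel. Since $h^\top Lh=-4\varepsilon<0$, Fact 1 shows that $L$ is not diagonally semistable.

Write $x=s\mathbf 1+ah+bg$, so that $|x|^2=3s^2+2a^2+6b^2$. Along $\dot x=-Lx$,
$$\dot s=0,\qquad\dot a=2\varepsilon a+3b,\qquad\dot b=-a-6b,\qquad\tfrac{d}{dt}|x|^2=8\varepsilon a^2-72b^2.$$
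Define
$$\phi:=\tfrac18(p_1-p_2)(p_1+p_2-2p_3)=a(s+b)(a^2+6sb-3b^2).$$
Every monomial of $\phi$, and hence of $\dot\phi$, has degree at least two in $(a,b)$. For $b=\varepsilon=0$ we have $\dot\phi=-a^2(a^2+6s^2)$. Using $a^2+6s^2\ge\frac12|x|^2-3b^2$ and Young's inequality, we obtain
$$\dot\phi\le|x|^2\big(-a^2/4+Cb^2\big)$$
for all small $\varepsilon$, with $C$ independent of $\varepsilon$.

Let $W:=|x|^4+\eta\phi$. Fix $\eta>0$ so small that $C\eta<144$, $W\ge|x|^4/2$ and $|x|^2\le\partial W/\partial p_i\le3|x|^2$. For small $\varepsilon<\eta/64$ there is then $\kappa>0$ such that, along (1),
$$\dot W\le-\kappa|x|^2(a^2+b^2)+2\sum_i\frac{\partial W}{\partial p_i}\,x_if_i(x_i).$$
With $\rho$ as in the proof of (ii), this is negative if every $|x_i|\ge\rho$. On the remaining set, $a^2+b^2\to\infty$ as $|x|\to\infty$, while the sum is at most a constant times $|x|^2$. Hence $\dot W<0$ outside a ball. ∎

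*Proof of Lemma 6:* Let $y$ consist of the variables $b_1,\dots,b_n,\zeta_1,\dots,\zeta_k\in\mathbb R^n$. Consider the following residuals:

- $(\xi+b_1)^\top(\xi-b_1)$, for each variable $\xi$;
- $b_j^\top\xi$, for each $j\ge2$ and each variable $\xi$ other than $b_j$;
- $b_1^\top\sum_i\alpha_i\zeta_i$.

Each has the form $\tau_\ell=v_\ell^\top w_\ell$, where $v_\ell$ and $w_\ell$ are integer combinations of the variables. To each residual we assign four nodes, and we define an integer matrix $U$ by letting the corresponding entries of $Uy$ be
$$(v_\ell,\ w_\ell,\ v_\ell+w_\ell,\ v_\ell-w_\ell).$$
Let $P$ be the orthogonal projection whose kernel is the range of $U$. Let $S$ and $\Pi$ be block-diagonal, defined on each group of four nodes by
$$S(x_1,x_2,x_3,x_4)=(x_2,-x_1,0,0),\qquad p^\top\Pi p=-(p_1-p_2)(p_3-p_4).$$
Both have norm one. For $x=Uy$, the numbers $x_i^\top(Sx)_i$ in the $\ell$th group are $(\tau_\ell,-\tau_\ell,0,0)$, and $p_3-p_4=4\tau_\ell$. Hence
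$$\Phi(Uy)=-4\sum_\ell\tau_\ell^2. \tag{12}$$
Set $\delta:=1/(6n\sum\alpha_i)$, $\Gamma:=\sum|U_{ij}|$ and $c:=\delta^2/\Gamma^4$. All these data are rational and computable in polynomial time.

If $\sum s_i\alpha_i=0$, let $b_1,\dots,b_n$ be the standard basis and $\zeta_i:=s_ib_1$. All residuals vanish, so $Uy$ satisfies (7).

Now suppose that the instance is not solvable. Normalize $y\ne0$ so that its longest variable has length one; then $|Uy|\le\Gamma$. By (12), to prove (5) it suffices to show that some $|\tau_\ell|>\delta$.

Assume the contrary. All variables then have squared length in $[1-2\delta,1]$. The square matrix $E:=[b_1\ \cdots\ b_n]$ satisfies $\|EE^\top-I\|=\|E^\top E-I\|\le2n\delta$. Since $\zeta_i^\top EE^\top\zeta_i=\sum_j(b_j^\top\zeta_i)^2$, we obtain
$$\big|(b_1^\top\zeta_i)^2-1\big|\le2n\delta+2\delta+(n-1)\delta^2\le4n\delta.$$
Thus $|b_1^\top\zeta_i-s_i|\le4n\delta$ for some signs $s_i$. The last residual then gives
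$$\Big|\sum_is_i\alpha_i\Big|\le\delta+4n\delta\sum_i\alpha_i<1.$$
The sum on the left is an integer, so it vanishes. This contradicts the assumption that the instance is not solvable. ∎
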